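\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage,mathptmx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of convergence for the bounds on randomized algorithms for online bin stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lhomme, Catusse and Brauner bound the performance of randomized algorithms for online bin stretching from below with a linear program in which item sizes are multiples of $1/g$. They prove, by a compactness argument, that these bounds tend to the optimal stretching factor when $g$ runs through the powers of two.

This paper gives a short and elementary proof of that theorem. One solution of the linear program is turned directly into an algorithm for arbitrary items, at a loss of at most $3/\sqrt g$, for every $g$ and every number of bins. The lower bounds $7/6$, $19/16$ and $11/9$ and the upper bound $5/4$, which the same authors obtained by computer, are then proved by hand.
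\end{abstract}

\section{Online bin stretching}

In online bin stretching \cite{AR}, items of positive real size arrive one at a time, and each must be assigned on arrival to one of $m$ bins. The algorithm is promised that some packing of all the items has no load above $1$. Its \textit{stretching factor} is the worst case, over all inputs, of its highest load, or of its expected highest load if it is randomized. In scheduling terms, this is online makespan minimization on identical machines with a known bound on the optimum.

For small $m$, many of the best deterministic bounds come from solving a discretized game by computer: lower bounds in \cite{GBK,BS,LRCB} and algorithms in \cite{Lie}. Lhomme, Catusse and Brauner \cite{LCB24} brought this approach to randomized algorithms. With item sizes restricted to multiples of $1/g$, a linear program gives a lower bound $v_g$ on the optimal randomized stretching factor $v^*$. Their convergence theorem \cite[Theorem 4.2 and Appendix B]{LCB24} shows that $v_{2^n}\to v^*$. Its proof extracts limits of the decision probabilities of infinitely many optimal strategies, follows the resulting errors by backward induction, and finally rounds successive items to ever finer grids.

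The closest later work is \cite{LCB25}, where the same authors prove convergence in the deterministic case, with a gap of order $m/\sqrt g$. They simulate a strategy, follow it on items larger than about $1/\sqrt g$, and use the smaller items to catch up with it; a repacking lemma shows that the simulated items fit into enlarged bins. We borrow the threshold and the idea of catching up. However, in \cite{LCB25} the earlier decisions of the simulated strategy determine which items it is shown. The argument therefore does not apply as it stands to a randomized strategy, whose guarantee only covers sequences fixed in advance.

We also use a classical device of approximation schemes, which is to replace small items by identical pieces (see \cite{AAWY}). Versions of it serve in \cite{CYZ,MW} to approximate the best deterministic competitive ratio for online makespan minimization, in the line of work opened by \cite{LMMW}. The point of our proof is to take pieces of size exactly $1/g$, and to release them by a rule that looks only at the input. The simulated items then fit into the original bins and do not depend on any random choice. No limit strategy and no repacking lemma are needed.

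Section~\ref{sec:model} recalls the model and the linear program, and Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:hand}, which is independent of that proof, replaces the computations behind Theorems 4.1 and 4.3 of \cite{LCB24} by short arguments.

\section{Randomized algorithms and the linear program}\label{sec:model}

Let $\mathcal I$ be the set of \textit{instances}, \textit{i.e.}, of finite item sequences that can be packed into $m$ unit bins. For an integer $g\geq1$, let $\mathcal I_g$ be the finite set of instances whose sizes are multiples of $1/g$. Both sets are closed under taking prefixes. For an instance $I$ and a sequence of decisions $D\in\{1,\dots,m\}^{|I|}$, the pay-off $f(I,D)$ is the highest resulting load. Writing $A(I)$ for the decisions of an online algorithm $A$ on $I$, we have
$$v^*=\inf_{A}\ \sup_{I\in\mathcal I}\ \mathbb E\, f(I,A(I)),$$
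where $A$ ranges over randomized algorithms. Those we construct just draw one of finitely many deterministic algorithms before the first item. Appendix~\ref{app} checks that they meet the formal definition used in \cite{LCB24}.

The linear program of \cite{LCB24}, based on \cite{Ste}, has a variable $q(I,D)\geq0$ for the probability of answering $I\in\mathcal I_g$ by $D$. With $\oplus$ denoting concatenation, $v_g$ is the minimum of $u$ subject to $q(\emptyset,\emptyset)=1$ and
$$\sum_{d=1}^m q(I\oplus x,D\oplus d)=q(I,D)\quad(I\oplus x\in\mathcal I_g,\ |D|=|I|),\qquad \sum_D q(I,D)f(I,D)\leq u\quad(I\in\mathcal I_g).$$
Call \textit{strategy} a deterministic online algorithm defined on $\mathcal I_g$ only. There are finitely many strategies. The following facts are standard (see \cite{Gra,Kuhn}).

\begin{property}\label{prop}
We have $v_g\leq v^*\leq2$. Moreover, there is a random strategy $B$ such that $\mathbb E\,f(J,B(J))\leq v_g$ for every $J\in\mathcal I_g$.
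\end{property}

\begin{proof}
For any randomized algorithm $A$, the numbers $q(I,D)=\mathbb P(A(I)=D)$ and the stretching factor $u$ of $A$ form a feasible solution, so $v_g\leq v^*$. A least loaded bin has load at most $1$, so always choosing such a bin shows $v^*\leq2$.

Now take an optimal solution $q$. For each pair $(I\oplus x,D)$, independently and in advance, draw the decision $d$ with probability $q(I\oplus x,D\oplus d)/q(I,D)$, taking $d=1$ if $q(I,D)=0$. This defines a random strategy $B$. The probabilities telescope to $\mathbb P(B(J)=D)=q(J,D)$.
\end{proof}

\section{Convergence of the linear programming method}\label{sec:conv}

\begin{theorem}\label{thm:main}
For every number of bins $m$ and every integer $g\geq1$,
$$v_g\ \leq\ v^*\ \leq\ v_g+\frac{3}{\sqrt g}.$$
In particular, the whole sequence $(v_g)$ converges to $v^*$.
\end{theorem}

\textbf{Notations for the proof:} All sizes are multiplied by $g$. The bins thus have capacity $g$, and $\mathcal I_g$ consists of the instances with integer sizes. Let $k=\lceil\sqrt g\,\rceil$. An item is \textit{large} if its size is at least $k$, and \textit{small} otherwise.

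\medskip
\textbf{Proof idea:} A strategy is shown the large items rounded down, and the volume of the small items cut into \textit{grains} of size $1$. Each large item follows its rounded copy. Each small item goes to a bin whose grains are not yet used up.

\begin{proof}
By Property~\ref{prop}, only the second inequality remains to be proved.

\medskip
\textbf{1. From an instance $I$ to an integer instance $T(I)$.}
Read the items of $I$ in order.
\begin{itemize}
\item Replace a large item $x$ by one item of size $\lfloor x\rfloor$.
\item Replace a small item $x$ by $\lceil s+x\rceil-\lceil s\rceil$ grains (possibly none), where $s$ is the total size of the earlier small items.
\end{itemize}
If the small items of $I$ have total size $S$, this produces $\lceil S\rceil$ grains. Take a packing of $I$, remove the small items and round down the large ones. The free space in each bin is now an integer. These integers sum to at least $S$, hence to at least $\lceil S\rceil$, so all the grains fit. Thus $T(I)\in\mathcal I_g$.

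\medskip
\textbf{2. From a strategy $B$ to an algorithm $A_B$.}
The algorithm $A_B$ runs $B$ on $T(I)$ on the side: when an item $x$ arrives, it first passes the items replacing $x$ to $B$. Let $n_j$ be the current number of grains in bin $j$ of $B$, and $s_j$ the current total size of the small items in bin $j$ of $A_B$.
\begin{itemize}
\item If $x$ is large, $A_B$ puts it into the bin that $B$ chose for $\lfloor x\rfloor$.
\item If $x$ is small, $A_B$ puts it into the first bin $j$ with $s_j<n_j$. There is one, since $\sum_j s_j=s<\lceil s+x\rceil=\sum_j n_j$.
\end{itemize}
At all times $s_j\leq n_j+k$, because $n_j$ never decreases, while $s_j$ grows only when it is below $n_j$, and then by less than $k$. Also, a large item satisfies $x\leq\lfloor x\rfloor+1\leq(1+\frac1k)\lfloor x\rfloor$. So if the rounded large items in bin $j$ of $B$ have total size $\ell_j$, bin $j$ of $A_B$ has load at most $(1+\frac1k)\ell_j+n_j+k$. Since bin $j$ of $B$ has load $\ell_j+n_j$,
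\begin{equation}\label{eq:main}
f(I,A_B(I))\ \leq\ \Bigl(1+\frac1k\Bigr)\,f\bigl(T(I),B(T(I))\bigr)+k .
\end{equation}

\textbf{3. Taking expectations.}
Draw $B$ as in Property~\ref{prop} and run $A_B$. The instance $T(I)$ does not depend on $B$, so the right-hand side of \eqref{eq:main} has expectation at most $(1+\frac1k)\,g\,v_g+k$. Dividing by $g$ and using $v_g\leq2$,
$$v^*\ \leq\ v_g+\frac2k+\frac kg\ \leq\ v_g+\frac3{\sqrt g}.$$
The last inequality holds because $c=k/\sqrt g$ lies in $[1,2]$, where $\frac2c+c\leq3$.
\end{proof}

\begin{example}
Let $m=2$ and $g=9$, so that $k=3$. The instance $I=(1.4,\ 4.7,\ 0.5,\ 2.3,\ 6.8)$ becomes $T(I)=(1,1,4,1,1,1,6)$; the item $0.5$ produces no grain. If $B$ chooses the bins $(1,2,1,1,1,1,2)$, with final loads $(8,7)$, then $A_B$ chooses $(1,1,2,1,2)$, with final loads $(8.4,\ 7.3)$.
\end{example}

\begin{remark}
Let $\mathcal M_r$ be the class of distributions over at most $r$ deterministic algorithms. Each strategy $B$ gives a single deterministic algorithm $A_B$, so the same proof applies when $v_g$ and $v^*$ are both restricted to $\mathcal M_r$. For $r=1$, this is the convergence of the deterministic lower bounds \cite[Theorem 2.4]{LCB25}, with a gap that no longer depends on $m$. The proof also shows that finite mixtures come arbitrarily close to $v^*$. The obstacle described for general games in \cite[Section 4.4]{LCB24} therefore does not occur in bin stretching.
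\end{remark}

\section{Bounds on randomized algorithms without computational searches}\label{sec:hand}

\subsection{Lower bounds}

The next statement contains \cite[Theorem 4.1]{LCB24} and extends it to any number of bins. The bound $7/6$ goes back to \cite{GBK}.

\begin{theorem}\label{thm:lb}
For $m\geq2$ bins, $v^*\geq\frac43-\frac1{3(\lfloor m/2\rfloor+1)}$. This is $\frac76$ for $m=2$ and $\frac{11}9$ for $m=4$. For $m=3$, moreover, $v^*\geq\frac{19}{16}$.
\end{theorem}

\begin{proof}
By Property~\ref{prop} and averaging, as in \cite{Yao}, it suffices to give a distribution on some $\mathcal I_g$ against which every strategy has at least the stated expected pay-off.

Scale the bins to capacity $3$ and let $N=\lfloor m/2\rfloor+1$. For $0\leq t<N$, let $I_t$ consist of $m+t$ items of size $1$, then $m-2t$ of size $2$, then $t$ of size $3$. It packs exactly into $t$ bins $\{3\}$, $m-2t$ bins $\{2,1\}$ and $t$ bins $\{1,1,1\}$. In any packing of $I_t$ with highest load $3$, all bins are full, so every bin without an item of size $3$ contains an item of size $1$. A strategy with pay-off $3$ on $I_t$ thus uses exactly $m-t$ bins for the first $m+t$ items.

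The number of bins that a fixed strategy uses for $m+t$ items of size $1$ is nondecreasing in $t$, so it equals $m-t$ for at most one $t$. For every other $t$ the pay-off is at least $4$. When $t$ is uniform, the expected pay-off is at least $4-\frac1N$, and we divide by $3$.

For $m=3$, scale the bins to capacity $4$. Send three items of size $1$, followed by one of the three continuations below; each gives a valid instance. The table shows a lower bound on the pay-off for each way of placing the first three items.
\begin{center}
\begin{tabular}{c|ccc}
Continuation & $3,3,3$ & $2,3,4$ & $4,4$\\
Probability & $1/4$ & $1/4$ & $1/2$\\\hline
Loads $(3,0,0)$ & 6 & 5 & 4\\
Loads $(2,1,0)$ & 5 & 4 & 5\\
Loads $(1,1,1)$ & 4 & 5 & 5
\end{tabular}
\end{center}
Each entry is checked by asking whether or not two items of the continuation share a bin. Every row has expectation $\frac{19}4$, and we divide by $4$.
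\end{proof}

\subsection{A randomized algorithm for two bins}

The following is \cite[Theorem 4.3]{LCB24}. As in the deterministic algorithms for two bins \cite{KKST,AR}, the aim is to bring one bin close to load $1$ and to send everything else to the other.

\begin{theorem}\label{thm:ub}
For $m=2$, a fair coin toss between two deterministic algorithms $A_1$ and $A_2$ achieves a stretching factor of at most $\frac54$.
\end{theorem}

\begin{proof}
Appending items never lowers the pay-off, so in the analysis we may fill up an offline packing and assume that the total size is $2$. Let $z$ be the first item that brings the total to at least $\frac14$. Both algorithms put the earlier items, of total size $w<\frac14$, into bin $1$.

\medskip
\textbf{1. The case $z>\frac12$.} From $z$ on, both algorithms put an item into bin $1$ if its load stays at most $\frac54$, and into bin $2$ otherwise. So $z$ goes to bin $1$. If bin $1$ ends with load at least $\frac34$, both loads are at most $\frac54$. If not, every item in bin $2$ exceeds $\frac12$. An instance has at most two such items and $z$ is one of them, so bin $2$ holds at most one item, and the bound holds again.

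\medskip
\textbf{2. The case $z\leq\frac12$.} Each algorithm \textit{reserves} a bin. Algorithm $A_1$ puts $z$ into bin $1$ and reserves the empty bin $2$. Algorithm $A_2$ puts $z$ into bin $1$ if $w+z\leq\frac12$, and into bin $2$ otherwise. It reserves the bin containing $z$, whose load $a$ lies in $[\frac14,\frac12]$ either way.

Each algorithm then fills its unreserved bin until an item would raise the load of that bin above $1$; this happens since the total size is $2$. At that item it \textit{stops}: it places the item and closes one bin, making both choices so that the closed bin has load as near to $1$ as possible. All later items go to the other bin. The pay-off of $A_i$ is $1+e_i$, where $e_i$ is the distance from $1$ to the load of its closed bin. We must show that $e_1+e_2\leq\frac12$.

Let $x$ be the item at which $A_2$ stops, and $s$ the total size of the items before it. Algorithm $A_2$ can close a bin of load $s-a$, $s-a+x$ or $a+x$, so
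$$e_2\leq\min\{1-s+a,\ \ s-a+x-1,\ \ |a+x-1|\}.$$
If $s>1$, then $A_1$ stopped earlier and could close a bin with load in $(1,s]$. Hence $e_1\leq s-1$ and $e_1+e_2\leq a\leq\frac12$. If $s\leq1$, then $A_1$ also stops at $x$, and
$$e_1\leq\min\{1-s,\ \ s+x-1,\ \ 1-x\}.$$
When $a+x\geq1$, adding the last terms of the two minima gives $e_1+e_2\leq a\leq\frac12$. When $a+x<1$, we have $3e_1\leq2(1-s)+(s+x-1)$ and $3e_2\leq(s-a+x-1)+2(1-a-x)$. Adding these gives $e_1+e_2\leq\frac23-a<\frac12$.
\end{proof}

\section{Conclusion and perspectives}

The convergence of the linear programming method follows from one online rounding of the input, which preserves feasibility and ignores the decisions of the algorithm. Every solution of the linear program thus provides an algorithm as well as a lower bound. Theorems~\ref{thm:lb} and~\ref{thm:ub} recover the numerical bounds of \cite{LCB24} on $v^*$; the lower bound $29/24$ given there for the restricted class $\mathcal M_2$ is not treated here. Can the gap $3/\sqrt g$ be reduced to $O(1/g)$? Where does $v^*$ lie between $\frac76$ and $\frac54$ for two bins?

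\appendix

\section{On finite mixtures as behavioral algorithms}\label{app}

Following \cite{Aum}, a randomized algorithm is defined in \cite{LCB24} in \textit{behavioral} form: each decision is a measurable function of the items received, the earlier decisions and a fresh uniform number $\omega\in[0,1]$. On instances of a given length, the deterministic algorithms above use finitely many arithmetic operations, roundings and comparisons, so they are Borel functions of the sizes. For a finite mixture $A$ of them, $q(I,D)=\mathbb P(A(I)=D)$ is hence a Borel function of $I$.

When $x$ arrives after the history $(I,D)$, cut $[0,1]$ into consecutive intervals of lengths $q(I\oplus x,D\oplus d)/q(I,D)$ for $d=1,\dots,m$, and choose the bin whose interval contains $\omega$ (bin $1$ if $q(I,D)=0$). This rule is measurable. As in Property~\ref{prop}, the probabilities telescope, so its decisions have the same distribution as $A(I)$ on every instance $I$.

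\begin{thebibliography}{99}

\bibitem{AAWY} N. Alon, Y. Azar, G. J. Woeginger and T. Yadid. Approximation schemes for scheduling on parallel machines. \textit{Journal of Scheduling}, 1(1):55--66, 1998.

\bibitem{Aum} R. J. Aumann. Mixed and behavior strategies in infinite extensive games. In \textit{Advances in Game Theory}, pages 627--650. Princeton University Press, 1964.

\bibitem{AR} Y. Azar and O. Regev. On-line bin-stretching. \textit{Theoretical Computer Science}, 268(1):17--41, 2001.

\bibitem{BS} M. B\"ohm and B. Simon. Discovering and certifying lower bounds for the online bin stretching problem. \textit{Theoretical Computer Science}, 938:1--15, 2022.

\bibitem{CYZ} L. Chen, D. Ye and G. Zhang. Approximating the optimal competitive ratio for an ancient online scheduling problem. arXiv:1302.3946, 2013.

\bibitem{GBK} M. Gabay, N. Brauner and V. Kotov. Improved lower bounds for the online bin stretching problem. \textit{4OR}, 15(2):183--199, 2017.

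\bibitem{Gra} R. L. Graham. Bounds for certain multiprocessing anomalies. \textit{Bell System Technical Journal}, 45:1563--1581, 1966.

\bibitem{KKST} H. Kellerer, V. Kotov, M. G. Speranza and Z. Tuza. Semi on-line algorithms for the partition problem. \textit{Operations Research Letters}, 21(5):235--242, 1997.

\bibitem{Kuhn} H. W. Kuhn. Extensive games and the problem of information. In \textit{Contributions to the Theory of Games II}, pages 193--216. Princeton University Press, 1953.

\bibitem{LCB24} A. Lhomme, N. Catusse and N. Brauner. Computational bounds on randomized algorithms for online bin stretching. arXiv:2405.19071, 2024.

\bibitem{LCB25} A. Lhomme, N. Catusse and N. Brauner. On the convergence of computational methods for the online bin stretching problem. arXiv:2506.17271, 2025.

\bibitem{LRCB} A. Lhomme, O. Romane, N. Catusse and N. Brauner. Online bin stretching lower bounds: Improved search of computational proofs. arXiv:2207.04931, 2022.

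\bibitem{Lie} M. Lieskovsk\'y. Better algorithms for online bin stretching via computer search. In \textit{LATIN 2024}, pages 241--253. Springer, 2024.

\bibitem{LMMW} E. L\"ubbecke, O. Maurer, N. Megow and A. Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. \textit{ACM Transactions on Algorithms}, 13(1), 2016.

\bibitem{MW} N. Megow and A. Wiese. Competitive-ratio approximation schemes for minimizing the makespan in the online-list model. arXiv:1303.1912, 2013.

\bibitem{Ste} B. von Stengel. Efficient computation of behavior strategies. \textit{Games and Economic Behavior}, 14(2):220--246, 1996.

\bibitem{Yao} A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In \textit{FOCS 1977}, pages 222--227, 1977.

\end{thebibliography}

\end{document}
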